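\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Var}{Var}

\title{An Optimal Convergence Analysis of Reverse Experience Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reverse Experience Replay (RER) trains a $Q$-function by running through a stored trajectory from its last transition to its first. For linear MDPs, the existing contraction bounds are informative only for short sequences, and the known sample complexity grows with the fifth power of the effective horizon $H$. We determine the exact worst-case contraction factor of a reverse pass, for every learning rate in $(0,1]$ and every sequence length. We then show that replaying one long trajectory estimates the optimal $Q$-function to accuracy $\eps\le1$ from
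$\tO(\kappa\tau+\eps^{-2}\min\{\kappa dH^4,\kappa^2H^3,\kappa^3\tau H^2\})$
transitions, where $d$ is the feature dimension, $\kappa$ the coverage coefficient and $\tau$ the mixing time. A lower bound for all estimators matches this rate in all five parameters, up to logarithmic factors.
\end{abstract}

\section{Introduction}

Value-based reinforcement learning usually stores the transitions it has observed and trains on them again later, a practice known as experience replay \citep{lin}. Transitions from one trajectory are dependent, so the order of replay affects both the bias of the updates and the amount of data they need.

Reverse Experience Replay (RER) processes $L$ consecutive transitions backwards in time \citep{rotinov,lee}. \citet{jain} observed that this order removes the bias caused by dependence. Building on this, \citet{agarwal} analyzed $Q$-learning with RER and a target network on MDPs with zero inherent Bellman error, a class that contains linear MDPs. With $H=1/(1-\gamma)$ for discount factor $\gamma$, their sample complexity is
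\begin{equation}\label{eq:old-rate}
\tO\big(\kappa\tau H+\kappa DH^5/\eps^2\big),
\end{equation}
where $D=O(d)$ measures the size of the feature set. This is the best guarantee we know of in that setting.

That analysis requires the learning rate $\eta$ to satisfy $\eta L\le1/3$. \citet{jiang} set out to lift the restriction, and their main theorem bounds the contraction of a reverse pass for all $\eta\in(0,1)$. However, their factor exceeds one whenever $L\ge3$. It thus remained open how much a long pass contracts, and whether long passes can improve on \eqref{eq:old-rate}.

In this paper we answer both questions. Our key idea is a deterministic matrix inequality that gives each transition a weight depending on its position in the sequence (Lemma~\ref{lem:path}). It yields the exact contraction factor $1-(1-(1-\eta)^{2L})/\kappa$ (Theorem~\ref{thm:main}), and it lets us treat the whole trajectory as a single sequence. For $\eps\le1$, RER then needs only
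\begin{equation}\label{eq:rate}
\tO\Big(\kappa\tau+\frac{\min\{\kappa dH^4,\ \kappa^2H^3,\ \kappa^3\tau H^2\}}{\eps^2}\Big)
\end{equation}
transitions (Theorem~\ref{thm:cvg}). Finally, Theorem~\ref{thm:lower} shows that no estimator improves on \eqref{eq:rate} by more than logarithmic factors.

\section{Preliminaries}

\paragraph{Markov Decision Process}
An MDP has states $s$, actions $a$, a transition kernel $P$ and a discount factor $\gamma\in(0,1)$. We write $z=(s,a)$. Rewards lie in $[0,1]$ and have conditional mean $r(z)$. The optimal $Q$-function is the bounded solution of $Q^*=r+\gamma PV^*$, where $V^*(s)=\sup_aQ^*(s,a)$, and it satisfies $0\le Q^*\le H$. The spaces may be infinite, in which case suprema over actions are assumed measurable.

\paragraph{Data}
A fixed behavior policy $\pi$ generates one trajectory $z_1,r_1,z_2,r_2,\ldots$. The law of $z_1$ is arbitrary unless stated otherwise. We denote by $P_\pi$ the kernel of the chain $(z_l)$ and put $\F_l=\sigma(z_1,r_1,\ldots,z_{l-1},r_{l-1},z_l)$. Sample complexity is the number of transitions observed. Throughout, $C,c>0$ are absolute constants that may change between occurrences, $\norm{\cdot}$ is the Euclidean or operator norm, and $\tO$ hides logarithmic factors.

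\paragraph{$Q$-learning with Function Approximation}
In tabular MDPs the optimal dependence on the horizon is $H^3$ \citep{azar}, and recentering the updates attains it \citep{wainwright}. For linear MDPs with a generative model, \citet{kitamura} learn a near-optimal policy from $\tO(d^2H^3/\eps^2)$ samples, matching a lower bound of \citet{weisz}. Their method chooses where to sample and weights the samples by estimated variances. Our learner has no control over the data.

\paragraph{Reverse Experience Replay}
The algorithm of \citet{agarwal} cuts the trajectory into short sequences and discards a gap between them. They also propose reusing the same data after each target update, and analyze this variant for tabular MDPs only. More recently, \citet{nakul} studied a multiscale replay order for strongly monotone variational inequalities, with an application to policy evaluation.

\subsection{Problem Setups for Reverse Experience Replay}

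We use the assumptions of \citet{agarwal}. Given known features $\phi(z)\in\R^d$, let $Q_w=\langle\phi,w\rangle$ and $V_w(s)=\sup_aQ_w(s,a)$.

\begin{assumption}[Zero inherent Bellman error, \citealp{zanette}]\label{as:linear}
For each $w\in\R^d$ there is $\T w\in\R^d$ with $Q_{\T w}=r+\gamma PV_w$.
\end{assumption}

This holds in a \emph{linear MDP}, where $r(z)$ and $P(\cdot|z)$ are linear in $\phi(z)$ \citep{jin}.

\begin{assumption}[Coverage and mixing]\label{as:cover}
We have $\norm{\phi(z)}\le1$ for all $z$. The kernel $P_\pi$ has a stationary law $\mu$ with $\Sigma:=\E_\mu\phi\phi^\top\succeq\I/\kappa$, and $\sup_z\mathrm{TV}(P_\pi^\tau(z,\cdot),\mu)\le1/4$ for an integer $\tau\ge1$.
\end{assumption}

\begin{definition}
Let $\norm{w}_\phi=\sup_z|\langle\phi(z),w\rangle|$. Let $C_\Phi=\int_0^\infty\sqrt{\log\mathcal N(\Phi,t)}\,dt$, where $\mathcal N(\Phi,t)$ is the Euclidean covering number of the feature set $\Phi$ at radius $t$. Put
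\[
D=1+C_\Phi^2,\qquad u=\tau\lceil\log_2(2\kappa)\rceil,\qquad B=\min\{H,2\kappa u\},\qquad \nu=B\min\{DB,\kappa\}.
\]
\end{definition}

We have $D\le Cd$, and $d\le\kappa$ because $\operatorname{tr}\Sigma\le1$. The total variation distance after $j\tau$ steps is at most $2^{-j}$. Hence
\begin{equation}\label{eq:basic}
\norm{w}_\phi^2\le\norm{w}^2\le\kappa\,\mu(Q_w^2)\le\kappa\norm{w}_\phi^2,
\qquad
\sup_z\mathrm{TV}(P_\pi^t(z,\cdot),\mu)\le\frac1{2\kappa}\quad(t\ge u).
\end{equation}
The map $\T$ is a $\gamma$-contraction for the norm $\norm{\cdot}_\phi$, and its fixed point $w^*$ satisfies $Q_{w^*}=Q^*$.

\begin{definition}
Write $\phi_l=\phi(z_l)$. For $\eta\in(0,1]$, let $\Gamma_0=\I$ and
$\Gamma_l=(\I-\eta\phi_1\phi_1^\top)\cdots(\I-\eta\phi_l\phi_l^\top)$.
\end{definition}

Each factor has norm at most one. A reverse pass of length $L$ multiplies the initial error by $\Gamma_L$.

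\section{Methodology}

\subsection{Motivation}

For a stationary trajectory, earlier bounds take the form $\E[\Gamma_L^\top\Gamma_L]\preceq(1-\beta/\kappa)\I$, where a larger $\beta$ is better. \citet[Lemmas 8 and 14]{agarwal} obtain $\beta=\eta L$ when $\eta L\le1/3$. Theorem~1 of \citet{jiang} has
\[
\beta=\beta_{\rm JLX}:=L\big(\eta(4-2L)-(1-\eta)^{L-1}-\eta^2+1\big).
\]
These bounds come from expanding the product in powers of $\eta$. For large $\eta L$ the terms of the expansion are large and nearly cancel, which makes them hard to control. We instead follow a single vector through the product.

\begin{theorem}\label{thm:main}
Suppose that $\norm{\phi_l}\le1$ and $\E\phi_l\phi_l^\top=\Sigma\succeq\I/\kappa$ for each $l$, with arbitrary dependence between the $\phi_l$. For all $\eta\in(0,1]$ and $L\ge1$,
\[
\E[\Gamma_L^\top\Gamma_L]\ \preceq\ \I-\big(1-(1-\eta)^{2L}\big)\Sigma\ \preceq\ \Big(1-\frac{1-(1-\eta)^{2L}}{\kappa}\Big)\I .
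\]
For every $\eta$, $L$ and $\kappa\ge2$, the scalar on the right cannot be decreased, even for stationary trajectories of ergodic tabular MDPs.
\end{theorem}

\begin{proof}[Proof Sketch]
Take expectations in Lemma~\ref{lem:path} below. Equality is approached by a chain that rarely changes state. Appendix~\ref{app:main} has the full proof.
\end{proof}

\paragraph{Comparison with the Earlier Bounds}
Let $\beta_*=1-(1-\eta)^{2L}$. If $\eta L\le1/3$, then $\beta_*\ge1-e^{-2\eta L}\ge\frac43\eta L$. For $L=1$ we have $\beta_{\rm JLX}=\beta_*$, and for $L=2$ we have $\beta_{\rm JLX}=2\eta(1-\eta)<\beta_*$. For $L\ge3$, Bernoulli's inequality gives $\beta_{\rm JLX}\le\eta L(3-L-\eta)<0$. Some values of $\beta$ follow.
\begin{center}
\begin{tabular}{lccc}
\toprule
$(\eta,L)$ & \citet{agarwal} & \citet{jiang} & Theorem~\ref{thm:main}\\
\midrule
$(0.01,10)$ & $0.10$ & $-0.74$ & $0.18$\\
$(0.5,2)$ & not covered & $0.50$ & $0.94$\\
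$(0.1,10)$ & not covered & $-9.97$ & $0.88$\\
\bottomrule
\end{tabular}
\end{center}
By conditioning, $N$ independent stationary sequences contract the mean squared error by a factor at most $\exp(-N\beta_*/\kappa)$. The corresponding exponent in Lemma~5 and Theorem~2 of \citet{jiang} is obtained by deleting the term $(1-\eta)^{L-1}$ from $\beta_{\rm JLX}$. The resulting matrix inequality fails as $\eta\to0$, since then $\Gamma_L\to\I$. We therefore compare sample complexities with \eqref{eq:old-rate}.

\subsection{Removing the Restriction on $\eta L$ through Position Weights}

Put $\rho=1-\eta$ and define, with $0^0=1$,
\begin{equation}\label{eq:weights}
\omega_l=\eta\big(\rho^{l-1}+\rho^{2L-l}\big),\qquad\text{so that}\qquad
\sum_{l=j+1}^L\omega_l=\rho^j-\rho^{2L-j}\quad(0\le j\le L).
\end{equation}

\begin{lemma}\label{lem:path}
For any $\phi_1,\ldots,\phi_L$ in the unit ball and any $\eta\in(0,1]$,
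\[
\Gamma_L\Gamma_L^\top\preceq\I-\sum_{l=1}^L\omega_l\,\phi_l\phi_l^\top,
\qquad
\Gamma_L^\top\Gamma_L\preceq\I-\sum_{l=1}^L\omega_{L+1-l}\,\phi_l\phi_l^\top .
\]
\end{lemma}

The proof, in Appendix~\ref{app:main}, starts from a triangular relation between initial and running residuals that is familiar from the Kaczmarz method \citep{dai,yu}. We apply the Schur test to it, that is, a weighted Cauchy--Schwarz inequality. The new ingredient is the choice \eqref{eq:weights}, which makes every step an equality when all $\phi_l$ are the same unit vector.

\section{Sample Complexity of Reverse Experience Replay on Linear MDPs}

Assumptions~\ref{as:linear} and~\ref{as:cover} are in force from now on. Algorithm~\ref{alg} is the data-reuse method of \citet{agarwal}, run with a single sequence and no gap. We write $\widehat\T\theta$ for the result of one reverse pass with target $\theta$, so that $\theta_{k+1}=\widehat\T\theta_k$.

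\begin{algorithm}[ht]
\caption{$Q$-learning with reverse replay of one trajectory}\label{alg}
\begin{algorithmic}[1]
\Require Transitions $(z_l,r_l,s_{l+1})_{l=1}^L$; learning rate $\eta$; number of passes $K$.
\State $\theta_0\gets0$
\For{$k=0$ \textbf{to} $K-1$}
\State $w\gets\theta_k$
\For{$l=L$ \textbf{down to} $1$}
\State $w\gets w+\eta\big(r_l+\gamma V_{\theta_k}(s_{l+1})-\langle\phi_l,w\rangle\big)\phi_l$
\EndFor
\State $\theta_{k+1}\gets w$ \Comment{target update}
\EndFor
\State \textbf{Return} $Q_{\theta_K}$
\end{algorithmic}
\end{algorithm}

Fix $\Lambda\ge\log(8\kappa H)$. We call $(\eta,L)$ \emph{admissible} if
\[
0<\eta\le\frac1{4u}\qquad\text{and}\qquad L\ge L_0:=\Big\lceil\frac{40\kappa\Lambda}{\eta}\Big\rceil .
\]
In particular, $\eta L$ is bounded from below and may be arbitrarily large. The next five lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Bias and variance decomposition]\label{lem:decomp}
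Let $\xi_l(\theta)=r_l+\gamma V_\theta(s_{l+1})-\langle\phi_l,\T\theta\rangle$. For every $\theta$,
\[
\widehat\T\theta-\T\theta=\Gamma_L(\theta-\T\theta)+Z(\theta),\qquad
Z(\theta):=\eta\sum_{l=1}^L\xi_l(\theta)\,\Gamma_{l-1}\phi_l .
\]
\end{lemma}

\begin{lemma}[Bias term]\label{lem:bias}
If $(\eta,L)$ is admissible, then with probability at least $1-e^{-\Lambda}$ we have $\norm{\Gamma_{L_0}}\le1/(32H\sqrt\kappa)$. On this event, $\norm{\Gamma_Lx}_\phi\le\norm{x}_\phi/(32H)$ for all $x$.
\end{lemma}

At a single transition, the noise $\xi_l(w^*)$ can have variance of order $H^2$. The next lemma shows that along a long trajectory its average variance is only of order $B\le H$.

\begin{lemma}[Span and total variance]\label{lem:span}
We have $\sup V^*-\inf V^*\le B$. Moreover, let $v_l=\Var(V^*(s_{l+1})\mid\F_l)$. For each $n$, with probability at least $1-e^{-\Lambda}$,
\[
\sum_{l=1}^nv_l\le4nB+18B^2\Lambda .
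\]
\end{lemma}

The span bound uses mixing of the behavior policy alone. The variance bound adapts the total-variance argument of \citet{azar}, in a trajectory form familiar from regret analysis \citep{zhang}.

\begin{lemma}[Variance term at the optimum]\label{lem:noise}
If $(\eta,L)$ is admissible, then with probability at least $1-4e^{-\Lambda}$,
\[
\norm{Z(w^*)}_\phi\le\zeta(\eta):=C\Lambda\sqrt{\eta\nu}.
\]
\end{lemma}

\begin{lemma}[Variance term away from the optimum]\label{lem:stable}
Fix $\theta,\theta'\in\R^d$ and $R>0$. Each of the following holds with probability at least $1-e^{-\Lambda}$:
\begin{align}
\norm{Z(\theta)-Z(\theta')}_\phi&\le C\sqrt{\eta(D+\Lambda)}\,\norm{\theta-\theta'}_\phi,\label{eq:pair}\\
\sup_{\norm{w-w^*}_\phi\le R}\norm{Z(w)-Z(w^*)}_\phi&\le C\sqrt{\eta(d+\Lambda)}\,R.\label{eq:uniform}
\end{align}
\end{lemma}

\begin{theorem}\label{thm:cvg}
Let $\delta\in(0,1)$, $K\ge1$ and $\Lambda=\log(8\kappa HK/\delta)$. Suppose that $(\eta,L)$ is admissible and $\eta\le c/(H^2(d+\Lambda))$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
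\[
\norm{Q_{\theta_K}-Q^*}_\infty\le He^{-K/(2H)}+CH\Lambda\sqrt{\eta\nu}.
\]
Consequently, for any $\eps\in(0,H]$, suitable $K$ and $\eta$ give error at most $\eps$ with
\[
L=\tO\Big(\kappa\tau+\kappa dH^2+\frac{\min\{\kappa DH^4,\ \kappa^2H^3,\ \kappa^3\tau H^2\}}{\eps^2}\Big).
\]
For $\eps\le1$, this is bounded by \eqref{eq:rate}.
\end{theorem}

\begin{proof}[Proof Sketch]
The lemmas show that $\widehat\T$ maps a $\norm{\cdot}_\phi$-ball of radius $R$ around $w^*$ into the ball of radius $(1-\frac1{2H})R+\zeta(\eta)$. This holds uniformly over the ball, so the iterates may depend on the data. Appendix~\ref{app:cvg} has the full proof.
\end{proof}

Relative to \eqref{eq:old-rate}, the mixing term gains a factor $H$. The leading term gains at least a factor $H$, and at least $H^2$ when $\kappa=O(D)$. The price is that all $L$ transitions are stored and replayed $\tO(H)$ times.

The term $\kappa dH^2$ can dominate when $d$ is much larger than $D$. The recentering idea of \citet{sidford} and \citet{wainwright} removes it, and gives a bound that is never worse than \eqref{eq:old-rate}, up to logarithms.

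\begin{theorem}\label{thm:recenter}
For $\eps\in(0,H]$ and $\delta\in(0,1)$, the recentered version of RER in Appendix~\ref{app:recenter} has error at most $\eps$ with probability at least $1-\delta$, using
$\tO\big(\kappa\tau H+\kappa DH^3+\eps^{-2}\min\{\kappa DH^4,\kappa^2H^3,\kappa^3\tau H^2\}\big)$
transitions.
\end{theorem}

Our last result shows that each term of \eqref{eq:rate} is necessary.

\begin{theorem}\label{thm:lower}
Let $d\ge4$ and $\tau\ge8$ be integers, and let $\kappa\ge16$, $H\ge4$ and $0<\eps\le1/25$. Consider an estimator that receives $\phi$, $\pi$, $\gamma$ and $n$ transitions of a stationary trajectory. Suppose that $\norm{\widehat Q-Q^*}_\infty\le\eps$ with probability at least $4/5$ on every finite linear MDP of dimension at most $d$ that satisfies Assumption~\ref{as:cover}. Then
\[
n\ge c\Big(\kappa\tau+\frac{\min\{\kappa dH^4,\ \kappa^2H^3,\ \kappa^3\tau H^2\}}{\eps^2}\Big).
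\]
\end{theorem}

\begin{proof}[Proof Sketch]
In a two-state MDP, the behavior policy takes noisy measurements of a hidden sign vector $\sigma$. Further actions, which it never plays, are indexed by one half of an error-correcting code. The optimal value reveals whether $\sigma$ lies in that half. For a suitable split of the code, the data do not. Appendix~\ref{app:lower} has the full proof.
\end{proof}

Thus \eqref{eq:rate} is the minimax rate up to logarithmic factors. As the horizon grows, its exponent is four until $H\approx\kappa/d$, then three until $H\approx\kappa\tau$, and two afterwards. This is a worst-case statement over linear MDPs. Subclasses can be easier, and we do not improve the tabular results of \citet{agarwal}.

\section{Conclusion}

We found the exact worst-case contraction of a reverse pass by weighting transitions according to their position. The same inequality controls a pass over an entire Markov trajectory, with no independence assumption and no discarded data. Repeating such a pass estimates $Q^*$ at the minimax rate for linear MDPs, up to logarithmic factors. We leave open whether this rate can be reached while storing only $\tO(\tau)$ transitions at a time.

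\appendix

\section{Proof of the Exact Contraction Bound}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:path}}

Fix $x$. Put $x_l=\Gamma_l^\top x$ and $b_l=|\langle\phi_l,x_{l-1}\rangle|$. Then $x_l=x_{l-1}-\eta\langle\phi_l,x_{l-1}\rangle\phi_l$, so $\norm{x_l}^2\le\norm{x_{l-1}}^2-\eta(2-\eta)b_l^2$. Summing gives
\begin{equation}\label{eq:energy}
\eta(2-\eta)\sum_{l=1}^Lb_l^2\le\norm{x}^2-\norm{x_L}^2 .
\end{equation}
Since $x=x_{l-1}+\eta\sum_{j<l}\langle\phi_j,x_{j-1}\rangle\phi_j$, we also have $|\langle\phi_l,x\rangle|\le b_l+\eta\sum_{j<l}b_j$.

Suppose $\eta<1$. As $\rho^{l-1}+\eta\sum_{j<l}\rho^{j-1}=1$, the Cauchy--Schwarz inequality yields
\[
\langle\phi_l,x\rangle^2\le\frac{b_l^2}{\rho^{l-1}}+\eta\sum_{j<l}\frac{b_j^2}{\rho^{j-1}} .
\]
Multiply by $\omega_l$ and sum over $l$. By \eqref{eq:weights}, the coefficient of $b_j^2$ is
\[
\rho^{1-j}\Big(\omega_j+\eta\sum_{l>j}\omega_l\Big)=\rho^{1-j}\,\eta\,(\rho^{j-1}+\rho^j)=\eta(2-\eta).
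\]
With \eqref{eq:energy}, this gives $\sum_l\omega_l\langle\phi_l,x\rangle^2\le\norm{x}^2-\norm{\Gamma_L^\top x}^2$, which is the first inequality. The case $\eta=1$ follows by continuity. Reversing the order of the vectors transposes $\Gamma_L$ and gives the second inequality. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Take expectations in the second inequality of Lemma~\ref{lem:path}. The weights sum to $1-\rho^{2L}$ by \eqref{eq:weights}, which proves the bound.

For sharpness, take two states, one action, features $e_1,e_2$ and $\mu=(1/\kappa,1-1/\kappa)$. At each step the chain redraws its state from $\mu$ with probability $t>0$, and otherwise stays. It is ergodic, and $\Sigma\succeq\I/\kappa$ because $\kappa\ge2$. As $t\to0$, the first $L$ states coincide with probability tending to one. Hence $\E\norm{\Gamma_Le_1}^2\to1-1/\kappa+\rho^{2L}/\kappa$. \qed

\section{Bounds on the Bias and Variance Terms}\label{app:lemmas}

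The results of this section hold for any law of $z_1$. By the Markov property, they also apply to any later segment of the trajectory, conditionally on the past.

\subsection{Proof of Lemma~\ref{lem:decomp}}

Transition $1$ is processed last, so unrolling the inner loop gives
\[
\widehat\T\theta=\Gamma_L\theta+\eta\sum_{l=1}^L\Gamma_{l-1}\phi_l\big(\phi_l^\top\T\theta+\xi_l(\theta)\big).
\]
The matrices $\eta\Gamma_{l-1}\phi_l\phi_l^\top=\Gamma_{l-1}-\Gamma_l$ sum to $\I-\Gamma_L$, and the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:bias}}

Let $n=\lceil1/\eta\rceil$, so that $4u\le n\le2/\eta$. Fix $x$, and note that $x_l=\Gamma_l^\top x$ is $\F_l$-measurable, where $\F_0$ is trivial. The function $\langle\phi(\cdot),x_l\rangle^2$ takes values in $[0,\norm{x_l}^2]$ and has $\mu$-mean at least $\norm{x_l}^2/\kappa$. By \eqref{eq:basic},
\[
\E[\langle\phi_{l+i},x_l\rangle^2\mid\F_l]\ge\norm{x_l}^2/(2\kappa)\qquad(i>u).
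\]
Apply the first inequality of Lemma~\ref{lem:path} to $\phi_{l+1},\ldots,\phi_{l+n}$. The weights with index $i>u$ sum to $\rho^u-\rho^{2n-u}\ge\frac34-e^{-7/4}\ge\frac12$. Therefore
\[
\E[\norm{x_{l+n}}^2\mid\F_l]\le\Big(1-\frac1{4\kappa}\Big)\norm{x_l}^2 .
\]
The first $L_0$ transitions contain at least $\eta L_0/2-1$ complete blocks of length $n$, and $\norm{x_l}$ never increases. So $\E\norm{x_{L_0}}^2\le2e^{-5\Lambda}\norm{x}^2$. Summing over an orthonormal basis gives $\E\norm{\Gamma_{L_0}}^2\le2\kappa e^{-5\Lambda}$. By Markov's inequality and $e^\Lambda\ge8\kappa H$,
\[
\Pr\Big(\norm{\Gamma_{L_0}}>\frac1{32H\sqrt\kappa}\Big)\le2048\,\kappa^2H^2e^{-5\Lambda}\le e^{-\Lambda}.
\]
The second claim follows from $\norm{\Gamma_L}\le\norm{\Gamma_{L_0}}$ and \eqref{eq:basic}. \qed

\subsection{Proof of Lemma~\ref{lem:span}}

We may assume $r\not\equiv0$, since otherwise $V^*=0$.

\paragraph{Step 1: the features span the constants.}
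Let $\mathcal Q=\{Q_w:w\in\R^d\}$, and define $Mf(z)=\E_{s'\sim P(\cdot|z)}\sup_af(s',a)$. By Assumption~\ref{as:linear}, $r=Q_{\T0}\in\mathcal Q$ and $MQ_w=(Q_{\T w}-r)/\gamma\in\mathcal Q$. The operator $M$ is monotone, fixes constant functions, and satisfies $Mf\ge P_\pi f$. Hence $\norm{M^kf}_\infty\le\norm{f}_\infty$ and $M^kf\ge P_\pi^kf$. Also, $P_\pi^kf\to\mu(f)$ uniformly.

Let $f$ maximize $\mu(f)$ over the compact set $\mathcal U=\{f\in\mathcal Q:\norm{f}_\infty\le1\}$, and call the maximum $\alpha$. By \eqref{eq:basic}, $\alpha\ge\mu(r)\ge\mu(r^2)>0$. A subsequence of $(M^kf)$ converges uniformly to some $g\in\mathcal U$, and $g\ge\alpha$ everywhere. Maximality forces $\mu(g)=\alpha$. Consequently,
\[
-\alpha\ \ge\ M^k(-g)\ \ge\ -P_\pi^kg\ \longrightarrow\ -\alpha\quad\text{uniformly}.
\]
Since $\mathcal Q$ is closed, it contains the nonzero constant $-\alpha$.

\paragraph{Step 2: the span.}
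By Step 1, $f:=Q^*-\inf Q^*$ belongs to $\mathcal Q$. Let $S=\sup f\le H$. From $Q^*\ge\gamma P_\pi Q^*\ge P_\pi Q^*-1$ we get $P_\pi^uf\le f+u$. By \eqref{eq:basic}, $\mu(f)\le f(z)+u+S/(2\kappa)$ for every $z$. Taking the infimum over $z$ and using \eqref{eq:basic} again,
\[
S^2\le\kappa\mu(f^2)\le\kappa S\mu(f)\le\kappa uS+S^2/2 .
\]
Thus $S\le2\kappa u$, and $\sup V^*-\inf V^*\le S\le B$.

\paragraph{Step 3: the total variance.}
Let $W_l=\sup V^*-V^*(s_l)\in[0,B]$. Since $V^*(s_l)\ge Q^*(z_l)\ge PV^*(z_l)-1$, we have $\E[W_{l+1}|\F_l]\ge\max\{W_l-1,0\}$. The square of the right side is at least $W_l^2-2B$, so $v_l\le\E[W_{l+1}^2|\F_l]-W_l^2+2B$. With $Y_l=\E[W_{l+1}^2|\F_l]-W_{l+1}^2$, telescoping gives
\begin{equation}\label{eq:telescope}
\sum_{l\le n}v_l\le\sum_{l\le n}Y_l+B^2+2nB .
\end{equation}
We have $|Y_l|\le B^2$. Since squaring is $2B$-Lipschitz on $[0,B]$, also $\E[Y_l^2|\F_l]\le4B^2v_l$. For $t=1/(8B^2)$, the inequality $e^y\le1+y+y^2$ for $y\le1$ yields $\E[e^{tY_l}|\F_l]\le e^{tv_l/2}$. So $\E\exp(t\sum_{l\le n}(Y_l-v_l/2))\le1$. By Markov's inequality, with probability at least $1-e^{-\Lambda}$,
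\[
\sum_{l\le n}Y_l\le\tfrac12\sum_{l\le n}v_l+8B^2\Lambda .
\]
Substitute this into \eqref{eq:telescope} and use $\Lambda\ge1$. \qed

\subsection{Concentration of a Reverse Pass}

The next lemma is essentially the variance bound of \citet[Theorem 4]{agarwal}. We include a proof to show that it needs no condition on $\eta L$.

\begin{lemma}\label{lem:subg}
Let $\xi_l$ be $\F_{l+1}$-measurable, with $\E[\xi_l|\F_l]=0$ and $|\xi_l|\le R$. Put $Z=\eta\sum_{l\le L}\xi_l\Gamma_{l-1}\phi_l$. Then $\E e^{\langle x,Z\rangle}\le e^{\eta R^2\norm{x}^2/2}$ for all $x$. Each of the bounds
\[
\norm{Z}_\phi\le CR\sqrt{\eta(D+\Lambda)},\qquad \norm{Z}\le CR\sqrt{\eta(d+\Lambda)}
\]
holds with probability at least $1-e^{-\Lambda}$.
\end{lemma}

\begin{proof}
The coefficient $g_l=\eta\langle\Gamma_{l-1}^\top x,\phi_l\rangle$ is $\F_l$-measurable, and $\sum_lg_l^2\le\eta\norm{x}^2$ on every path by \eqref{eq:energy}. Applying Hoeffding's lemma conditionally gives $\E\exp\sum_l(g_l\xi_l-R^2g_l^2/2)\le1$, which proves the first claim. For the others, apply Lemma~\ref{lem:dudley} to the process $\langle x,Z\rangle$ on $\Phi\cup\{0\}$ and on the unit ball.
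\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}

The variables $\xi_l=\xi_l(w^*)$ are martingale differences. They satisfy $\E[\xi_l^2|\F_l]\le2+2v_l$, and $|\xi_l|\le1+B\le2B$ by Lemma~\ref{lem:span}. If $DB\le\kappa$, then $\nu=DB^2$ and Lemma~\ref{lem:subg} gives the claim.

Otherwise $\nu=\kappa B$. Write $Z(w^*)=Z_1+\Gamma_{L_0}Z_2$, where $Z_1$ is the sum of the first $L_0$ terms and $Z_2$ is the variance term of the segment $L_0+1,\ldots,L$. Admissibility gives $B\Lambda\le2\kappa u\Lambda\le L_0\le41\kappa\Lambda/\eta$.

The increments of $Z_1$ have norm at most $2\eta B$. By Lemma~\ref{lem:span}, their conditional second moments sum to at most $C\eta^2L_0B$, except with probability $e^{-\Lambda}$. Since $d+1\le e^\Lambda$, Lemma~\ref{lem:freedman} shows that, except with a further probability $e^{-\Lambda}$,
\[
\norm{Z_1}\le C\eta\big(\sqrt{L_0B\Lambda}+B\Lambda\big)\le C\eta\sqrt{L_0B\Lambda}\le C\Lambda\sqrt{\eta\kappa B}.
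\]
By Lemmas~\ref{lem:bias} and~\ref{lem:subg}, except with probability $2e^{-\Lambda}$,
\[
\norm{\Gamma_{L_0}Z_2}\le\frac{CB\sqrt{\eta(d+\Lambda)}}{H\sqrt\kappa}\le C\sqrt{\eta\Lambda},
\]
where we used $B\le H$ and $d\le\kappa$. Add the two bounds and use $\norm{\cdot}_\phi\le\norm{\cdot}$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

The martingale differences $\xi_l(\theta)-\xi_l(\theta')$ are bounded by $2\norm{\theta-\theta'}_\phi$. So \eqref{eq:pair} follows from Lemma~\ref{lem:subg}.

For \eqref{eq:uniform}, consider $G(x,w)=\langle x,Z(w)-Z(w^*)\rangle$ on the set where $\norm{x}\le1$ and $\norm{w-w^*}_\phi\le R$. Equip this set with the metric $\norm{x-x'}+\norm{w-w'}_\phi/R$. We have
\[
G(x,w)-G(x',w')=\langle x-x',Z(w)-Z(w^*)\rangle+\langle x',Z(w)-Z(w')\rangle .
\]
By Lemma~\ref{lem:subg}, the sub-Gaussian norm of this increment is at most $CR\sqrt\eta$ times the distance between the two points. The index set is a product of two unit balls of $d$-dimensional normed spaces. Its diameter is at most $4$, and its covering number at radius $t\le4$ is at most $(C/t)^{2d}$. Since $G(0,w)=0$, Lemma~\ref{lem:dudley} bounds $\sup G$ by $CR\sqrt{\eta(d+\Lambda)}$ with the stated probability. This supremum dominates the left side of \eqref{eq:uniform}. \qed

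\section{Sample Complexity Proofs}

\subsection{Proof of Theorem~\ref{thm:cvg}}\label{app:cvg}

Define deterministic radii by $R_0=H$ and $R_{k+1}=(1-\frac1{2H})R_k+\zeta(\eta)$. Intersect the events of Lemmas~\ref{lem:bias} and~\ref{lem:noise} with the events \eqref{eq:uniform} for $R_0,\ldots,R_{K-1}$. The failure probability is at most $(K+5)e^{-\Lambda}\le\delta$. For small enough $c$, the right side of \eqref{eq:uniform} is at most $R/(4H)$.

On this intersection we show by induction that $\norm{\theta_k-w^*}_\phi\le R_k$. This holds for $k=0$. By Lemma~\ref{lem:decomp},
\[
\theta_{k+1}-w^*=(\T\theta_k-w^*)+\Gamma_L(\theta_k-\T\theta_k)+\big(Z(\theta_k)-Z(w^*)\big)+Z(w^*).
\]
The induction hypothesis gives $\norm{\theta_k-\T\theta_k}_\phi\le2R_k$. Hence
\[
\norm{\theta_{k+1}-w^*}_\phi\le\Big(1-\frac1H+\frac1{16H}+\frac1{4H}\Big)R_k+\zeta(\eta)\le R_{k+1}.
\]
Since $R_K\le He^{-K/(2H)}+2H\zeta(\eta)$, the error bound follows.

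To reach accuracy $\eps$, take $K=\lceil2H\log(2H/\eps)\rceil$, $L=L_0$ and
\[
\eta=c\min\Big\{\frac1u,\ \frac1{H^2(d+\Lambda)},\ \frac{\eps^2}{H^2\Lambda^2\nu}\Big\}.
\]
Then $L\le C\kappa\Lambda\big(u+H^2(d+\Lambda)+H^2\Lambda^2\nu/\eps^2\big)$, and $\nu\le\min\{DH^2,\kappa H,2\kappa^2u\}$ gives the stated complexity. Finally, $D\le Cd$, and $d\le\kappa$ implies $\kappa dH^2\le\min\{\kappa dH^4,\kappa^2H^3,\kappa^3\tau H^2\}$. This proves \eqref{eq:rate} for $\eps\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:recenter}}\label{app:recenter}

\paragraph{The algorithm.}
Let $J=\lceil\log_2(2H/\eps)\rceil$, $K=\lceil2H\rceil$ and $\Lambda=\log(8\kappa HJK/\delta)$. Set
\[
\eta_1=c\min\Big\{\frac1u,\frac1{H^2(D+\Lambda)}\Big\},\qquad
\eta_0=\min\Big\{\eta_1,\frac{c\,\eps^2}{H^2\Lambda^2\nu}\Big\}.
\]
Start from $\bar\theta=0$ and run $J$ epochs. Each epoch reads $K+1$ new consecutive segments of the trajectory, which define reverse passes $\widehat\T_0,\ldots,\widehat\T_K$. The pass $\widehat\T_0$ has learning rate $\eta_0$ and the others have $\eta_1$. A segment with learning rate $\eta$ has length $\lceil40\kappa\Lambda/\eta\rceil$. The epoch computes
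\[
\theta_0=\bar\theta,\qquad\theta_{k+1}=\widehat\T_0\bar\theta+\widehat\T_{k+1}\theta_k-\widehat\T_{k+1}\bar\theta\quad(0\le k<K),
\]
and then sets $\bar\theta\gets\theta_K$. The output is $Q_{\bar\theta}$.

\paragraph{The analysis.}
Let $\mathcal E_k=\widehat\T_k-\T$. For any $\theta,\theta'$ determined at the start of segment $k$, Lemmas~\ref{lem:decomp} and~\ref{lem:bias} and inequality \eqref{eq:pair} give, with probability at least $1-2e^{-\Lambda}$,
\[
\norm{\mathcal E_k\theta-\mathcal E_k\theta'}_\phi\le\Big(\frac1{16H}+C\sqrt{\eta_1(D+\Lambda)}\Big)\norm{\theta-\theta'}_\phi\le\frac{\norm{\theta-\theta'}_\phi}{8H}.
\]
Use this for $(\bar\theta,w^*)$ on segment $0$ and for $(\theta_k,\bar\theta)$ on segment $k+1$. Use Lemma~\ref{lem:noise} to get $\norm{\mathcal E_0w^*}_\phi\le\zeta(\eta_0)$. The total failure probability is at most $J(2K+6)e^{-\Lambda}\le\delta$. Now
\[
\theta_{k+1}-w^*=(\T\theta_k-w^*)+\mathcal E_0w^*+(\mathcal E_0\bar\theta-\mathcal E_0w^*)+(\mathcal E_{k+1}\theta_k-\mathcal E_{k+1}\bar\theta).
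\]
So $\Delta_k=\norm{\theta_k-w^*}_\phi$ satisfies $\Delta_{k+1}\le(1-\frac7{8H})\Delta_k+\frac{\Delta_0}{4H}+\zeta(\eta_0)$. It follows that
\[
\Delta_K\le\big(e^{-7/4}+\tfrac27\big)\Delta_0+\tfrac87H\zeta(\eta_0)\le\tfrac12\Delta_0+\tfrac87H\zeta(\eta_0).
\]
After $J$ epochs the error is at most $2^{-J}H+3H\zeta(\eta_0)\le\eps$. The number of transitions is at most $CJ\kappa\Lambda(1/\eta_0+K/\eta_1)$, which gives the stated bound. \qed

\section{Proof of the Lower Bound in Theorem~\ref{thm:lower}}\label{app:lower}

We use the following observation twice. Consider two families of MDPs with the same $\phi$, $\pi$ and $\gamma$, whose values of $Q^*(z)$ at some fixed $z$ are separated by more than $2\eps$. Thresholding $\widehat Q(z)$ identifies the family with probability at least $4/5$. So any mixture of data laws from the first family is at total variation distance at least $3/5$ from any mixture from the second. It suffices to prove the two terms of the lower bound separately.

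\subsection{The Mixing Term}

Take states $0,1$, one action and one-hot features. The chain moves from $0$ to $1$ with probability $2/(\kappa\tau)$, and back with probability $2(1-1/\kappa)/\tau$. Then $\mu(1)=1/\kappa$ and the second eigenvalue is $1-2/\tau$, so Assumption~\ref{as:cover} holds. Let the reward be $0$ in state $0$, and either $0$ or $1$ in state $1$. The two values of $Q^*(1)$ differ by at least $1$. The data agree unless state $1$ is visited, which has probability at most $1/\kappa+2n/(\kappa\tau)$. This must be at least $3/5$, so $n\ge\kappa\tau/5$.

\subsection{The Statistical Term}

\paragraph{Parameters.}
Set
\[
p=\max\Big\{\frac1H,\frac{32}{\kappa\tau}\Big\},\qquad
q=\min\Big\{\frac12,\frac{\kappa p}8\Big\},\qquad
m=\min\Big\{d-3,\Big\lfloor\frac{\kappa p}{8q}\Big\rfloor\Big\},
\]
\[
h=\frac{100p\eps}H,\qquad\mu_1=\frac{2p}{3p+q},\qquad\lambda=\sqrt{\frac{4m}{\kappa\mu_1}} .
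\]
The hypotheses give $h\le p\le1/4$, $q\ge\max\{2p,4/\tau\}$ and $m\ge1$. Also $p/(2q)\le\mu_1\le1/2$, and therefore $\lambda\le1$.

Let $\mathcal C\subset\{\pm1\}^m$ be a maximal set whose distinct elements have inner product at most $m/2$. By Hoeffding's inequality, each codeword has inner product above $m/2$ with at most a fraction $e^{-m/8}$ of the cube. Hence $|\mathcal C|\ge e^{m/8}>1$. We can thus form $k=\lfloor|\mathcal C|/2\rfloor\ge e^{m/8}/3$ disjoint pairs of codewords. Let $X$ contain one word from each pair, to be chosen later, and let $X'$ contain their partners.

\paragraph{The MDPs.}
There is one MDP for each $\sigma\in X\cup X'$. The states are $0$ and $1$, and the reward equals the state. The actions are \emph{probes} $(i,b)\in\{1,\ldots,m\}\times\{\pm1\}$ and \emph{tests} $x\in X\cup\{0\}$. The features lie in $\R^3\times\R^m$ and do not depend on $\sigma$.
\begin{center}
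\begin{tabular}{lll}
\toprule
State and action & Feature & Probability that the next state is $0$\\
\midrule
$0$, any action & $(1,0,0,0)$ & $1-p$\\
$1$, probe $(i,b)$ & $(0,1,0,b\lambda e_i)/\sqrt2$ & $q-b\lambda h\sigma_i/\sqrt m$\\
$1$, test $x$ & $(0,0,1,x/\sqrt m)/\sqrt2$ & $p-h\langle x,\sigma\rangle/m$\\
\bottomrule
\end{tabular}
\end{center}
The last two probabilities lie in $[p,3/4]$ and $[0,2p]$, respectively. The last column is the inner product of the feature with $(1-p,\sqrt2q,\sqrt2p,-\sqrt2h\sigma/\sqrt m)$. The reward and the constant $1$ are the inner products with $(0,\sqrt2,\sqrt2,0)$ and $(1,\sqrt2,\sqrt2,0)$. So this is a linear MDP of dimension $m+3\le d$, with features of norm at most one.

The behavior policy plays a uniformly random probe with probability $1/2$, and test $0$ otherwise. For every $\sigma$, the state then moves from $0$ to $1$ with probability $p$, and back with probability $(p+q)/2$. State $1$ has stationary mass $\mu_1$, and
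\[
\Sigma=\operatorname{diag}\big(1-\mu_1,\ \mu_1/4,\ \mu_1/4,\ \I_m/\kappa\big)\succeq\I/\kappa,
\]
because $\mu_1/4\ge m/\kappa$. The second eigenvalue of the state chain lies in $[0,1-q/2]$. From any state-action pair, the distance to stationarity after $\tau$ steps is therefore at most $(1-q/2)^{\tau-1}\le e^{-7/4}<1/4$. So Assumption~\ref{as:cover} holds.

\paragraph{The values are separated.}
Let $\ell$ be the smallest probability of leaving state $1$ over all actions. Direct substitution shows that the Bellman optimality equation is solved by
\[
V^*(1)-V^*(0)=\frac1{1-\gamma+\gamma p+\gamma\ell},\qquad
Q^*(0,a)=V^*(0)=\frac{\gamma Hp}{1-\gamma+\gamma p+\gamma\ell}.
\]
If $\sigma\in X$, then $\ell=p-h$. If $\sigma\in X'$, then $p-h/2\le\ell\le p$. The denominators are at most $3p$ and $\gamma\ge3/4$. Hence $V^*(0)$ is larger in the first case than in the second by at least
\[
\frac{\gamma^2Hph}{2(3p)^2}\ge\frac{Hh}{32p}>2\eps .
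\]

\paragraph{The data are not.}
Suppose that $n\le\kappa qm/(12288h^2)$, and let $N=\lfloor4n\mu_1\rfloor$. A \emph{probe sample} consists of a uniformly random probe and the next state that it produces from state $1$. Let $F_\sigma$ be the likelihood ratio of $N$ independent probe samples with respect to the law $\mathbb P_0$ obtained by setting $h=0$. It does not depend on $X$. In $L^2(\mathbb P_0)$,
\[
\norm{F_\sigma-1}_2^2=(1+\chi)^N-1,\qquad\text{where}\quad\chi=\frac{\lambda^2h^2}{mq(1-q)}\le\frac{8h^2}{\kappa\mu_1q}.
\]
Thus $N\chi\le32nh^2/(\kappa q)\le m/384$. By convexity, $\norm{F_\sigma-1}_2^2\le e^{m/384}-1\le e^{m/8}/48$.

We choose $X$ by a second-moment form of the soft-covering argument of \citet{wyner}. Select its element from each pair by an independent fair coin. The cross terms vanish in expectation, so
\[
\E_X\Big\lVert\frac1k\sum_{\sigma\in X}F_\sigma-\frac1k\sum_{\sigma\in X'}F_\sigma\Big\rVert_2^2\le\frac4k\cdot\frac{e^{m/8}}{48}\le\frac14 .
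\]
Fix a choice of $X$ for which the squared norm is at most $1/4$. For $N$ probe samples, the uniform mixtures over $X$ and $X'$ are then within total variation distance $1/4$.

The trajectory can be generated from a stream of independent probe samples together with randomness that does not depend on $\sigma$. One sample is consumed whenever the policy decides to probe in state $1$. The expected number consumed in $n$ transitions is $n\mu_1/2$, so more than $N$ are needed with probability at most $1/8$. The two mixtures of trajectory laws are therefore within distance $1/4+2/8<3/5$. This is a contradiction.

\paragraph{The resulting bound.}
We have shown that $n>\kappa qm/(12288h^2)$. If $q=\kappa p/8$, then $qm=\kappa p/8$. If $q=1/2$, then $m\ge\min\{d/4,\kappa p/8\}$. In both cases $qm\ge\min\{d,\kappa p\}/16$, and so
\[
n\ge c\,\frac{\kappa H^2}{\eps^2}\min\Big\{\frac d{p^2},\frac\kappa p\Big\}.
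\]
If $p=1/H$, the right side is $c\min\{\kappa dH^4,\kappa^2H^3\}/\eps^2$. If $p=32/(\kappa\tau)$, it is at least $c\kappa^3\tau H^2/\eps^2$. Either bound implies the statistical term of the theorem. \qed

\section{Auxiliary Inequalities}

\begin{lemma}[Dudley's tail bound; \citealp{vershynin}, Theorem 8.1.6]\label{lem:dudley}
Let $(G_x)$ be a separable process on a metric space $(T,\mathrm{dist})$ with $\norm{G_x-G_y}_{\psi_2}\le A\,\mathrm{dist}(x,y)$. For $t\ge0$, with probability at least $1-2e^{-t^2}$,
\[
\sup_{x,y\in T}|G_x-G_y|\le CA\Big(\int_0^\infty\sqrt{\log\mathcal N(T,s)}\,ds+t\operatorname{diam}T\Big).
\]
\end{lemma}

\begin{lemma}[Freedman's inequality for vectors; \citealp{tropp}, Corollary 1.3 for $d\times1$ matrices]\label{lem:freedman}
Let $Y_1,\ldots,Y_n\in\R^d$ be such that $Y_l$ is $\F_{l+1}$-measurable, $\E[Y_l|\F_l]=0$ and $\norm{Y_l}\le R$. For $t,v>0$,
\[
\Pr\Big(\Big\lVert\sum_lY_l\Big\rVert\ge t\ \text{ and }\ \sum_l\E[\norm{Y_l}^2|\F_l]\le v\Big)\le(d+1)\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).
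\]
\end{lemma}

\end{document}
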